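\documentclass[11pt]{article}
\usepackage{fullpage,times,natbib,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\newcommand{\propref}[1]{Proposition~\ref{#1}}

\title{Oracle Complexity of Second-Order Methods\\ with Exact Leading Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

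\begin{document}
\maketitle

\begin{abstract}
Arjevani, Shamir and Shiff determined, up to a multiplicative logarithmic
factor, how many gradient and Hessian queries are needed to minimize a smooth
and strongly convex function. We determine this number up to an additive term,
whose size is at most of the order of the square root of the condition number.
Thus, for a fixed condition number, the complexity is known to within a bounded
number of queries, for every initial distance and accuracy. For convex
functions, we identify the regime in which the optimized gradient method is
asymptotically optimal among second-order methods, including its constant. The
results hold for randomized algorithms, and extend to oracles of every order.
\end{abstract}

\section{Introduction}

Our subject is the problem
\[
\min_{\bw\in\reals^d} f(\bw),
\]
where $f$ is $\lambda$-strongly convex, its gradient is $\mu_1$-Lipschitz, its
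Hessian is $\mu_2$-Lipschitz, and its minimizer lies within distance $D$ of a
given point. As in \citet{NY83}, we charge an algorithm only for the points at
which it evaluates $f$ and its derivatives. We ask how many such points it needs
in order to reach error $\epsilon$, in the worst case over $f$ and $d$. Two
ratios govern the answer:
\[
\kappa=\frac{\mu_1}{\lambda}~,\qquad Q=\frac{\mu_2D}{\lambda}~.
\]

For \emph{first-order} methods, with no assumption on the Hessian, the optimal
rate is known exactly. The distance to the minimizer can be made to shrink by a
factor of
\[
\rho=1-\frac{1}{\sqrt{\kappa}}
\]
per query, and no smaller factor is possible \citep{VFL18,DT22,TD23}.

Much less is known about \emph{second-order} methods, which also observe
Hessians. For $\kappa,Q$ above some constant and $\epsilon$ small enough, the
main theorem of \citet{ASS19} states that deterministic algorithms need
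\begin{equation}\label{eq:old}
\Omega\left(\min\left\{\sqrt{\kappa},Q^{2/7}\right\}
+\log\log\frac{\lambda^3}{\mu_2^2\epsilon}\right)
\end{equation}
queries. In their upper bound, the first term is multiplied by
$\log(\kappa Q^2)$, and they conjecture that a factor of this kind is needed.
Even a bound that is tight up to a constant factor would leave a basic question
open. Far from the minimizer, do Hessians make optimization ten times faster,
twice as fast, or no faster at all?

We show that for $\kappa\geq2$, $Q\geq1$ and $\epsilon\leq\lambda^3/\mu_2^2$,
the second-order oracle complexity \emph{equals}
\begin{equation}\label{eq:new}
\frac{\ln_+\left(Q/\kappa^{7/4}\right)}{\ln(1/\rho)}
~+~\log_2\log_2\left(2+\frac{\lambda^3}{\mu_2^2\epsilon}\right)
~\pm~\Ocal\left(\min\left\{\sqrt{\kappa},Q^{2/7}\right\}\right),
\end{equation}
where $\ln_+x=\max\{0,\ln x\}$. No constants are hidden in the first two terms,
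and the first term of \eqref{eq:old} has become the remainder. This has the
following consequences:
\begin{itemize}
\item For fixed $\kappa$, the complexity is determined up to an additive
constant, uniformly in $\mu_2,D,\epsilon$.
\item Far from the minimizer, the optimal contraction factor of second-order
methods is exactly $\rho$. Over the whole approach to distance
$\kappa^{3/4}\mu_1/\mu_2$, however long, Hessians save only
$\Ocal(\sqrt{\kappa})$ queries.
\item The conjecture of \citet{ASS19} is true, and the missing factor is of
order $\log(2+Q/\kappa^{7/4})$.
\end{itemize}

We also treat convex functions ($\lambda=0$). There, the optimal error of the
$T$-th iterate is $(1+o(1))\mu_1D^2/T^2$ whenever
$1\ll T\ll(\mu_2D/\mu_1)^{2/3}$. Finally, we extend both results to methods
using $k$ derivatives.

\subsection*{Related Work}

Among upper bounds, the rate $\Ocal(\mu_2D^3/T^{7/2})$ for convex functions is
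due to \citet{MS13}, apart from the cost of a line search. That cost was
removed, for every order, by \citet{KG22} and \citet{CHJJS22}. In the strongly
convex case, \citet{Nes08} and \citet{ASS19} discuss restarting accelerated
methods, and switching from a gradient method to a Newton-type method. Local
convergence of order $k$ is studied by \citet{DN22}. Our upper bound runs
methods of these types one after another. The main contribution of this paper is
the lower bound, which shows how little room this simple scheme leaves.

The lower bound in \eqref{eq:old} was extended to higher orders by \citet{KS20},
again with a logarithmic gap. Randomized algorithms for convex functions are
treated by \citet{AH18} and \citet{GKNS21}, and \citet{Bai26} gives a tight
order of growth under higher-order uniform convexity. These works do not
identify leading constants.

Exact constants are available for gradient methods. The optimized gradient
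method of \citet{KF16} meets the lower bound of \citet{Dro17} for convex
functions, and the method of \citet{TD23} meets that of \citet{DT22} for
strongly convex ones. Those lower bounds neither allow Hessian queries nor
impose a Lipschitz Hessian. Regularity of the Hessian can matter even for
gradient methods: \citet{VL25} obtain an asymptotic rate better than $\rho$ on
twice continuously differentiable functions. Close in spirit to our work is that
of \citet{JR26}, who show that derivatives do not improve the exact rate of
fixed-point iterations. Their hard maps have non-symmetric Jacobians, so they do
not come from minimization problems, and the initial distance is taken as large
as the construction requires. An affine recursion like \eqref{eq:xi} below also
appears in their proof.

We build on several existing techniques. Our basic function is a Moreau envelope
of a maximum of affine functions, as in \citet{GN15}, with slopes modeled on the
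extremal examples of \citet{Dro17} and \citet{DT22}. Convolution was used to
obtain higher-order lower bounds by \citet{AH18}, and compactly supported
product kernels with dimension-free derivative bounds appear in
\citet[Lemma D.3]{LGD26}. Our treatment of randomized algorithms follows the
random rotation argument of \citet{WS17} and \citet{CDHS20}.

\section{Main Results}

We state the second-order results first, and then their extension to higher
orders.

\subsection{Second-order Oracle}

The oracle maps $\bw$ to $(f(\bw),\nabla f(\bw),\nabla^2f(\bw))$. An algorithm
generates $\bw_1,\bw_2,\ldots$, where $\bw_t$ is a measurable function of a
random seed and of the answers at $\bw_1,\ldots,\bw_{t-1}$. For
$0\leq\lambda<\mu_1$, we call $f:\reals^d\to\reals$ \emph{admissible} if
$\lambda I\preceq\nabla^2f\preceq\mu_1I$, its Hessian is $\mu_2$-Lipschitz, and
it has a minimizer $\bw^*$ with $\norm{\bw^*}\leq D$.

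The \emph{oracle complexity} $T_\epsilon$ is the least $T$ such that, in every
dimension, some algorithm achieves $f(\bw_T)-f(\bw^*)\leq\epsilon$ with
probability at least $1/2$ on every admissible $f$. Our upper bounds use
deterministic algorithms, so all the theorems also hold for the deterministic
complexity.

\begin{theorem}\label{thm:strong}
Let $\lambda,\epsilon>0$, $\kappa\geq2$ and $Q\geq1$, and define
\[
A=\frac{\ln_+\min\left\{Q/\kappa^{7/4},\sqrt{\lambda D^2/\epsilon}\right\}}
{\ln(1/\rho)}~,\quad
B=\log_2\log_2\left(2+\frac{\lambda^3}{\mu_2^2\epsilon}\right),\quad
M=\min\left\{\sqrt{\kappa},Q^{2/7}\right\}.
\]
Then the following hold, with universal constants $c,C>0$:
\begin{itemize}
\item $|T_\epsilon-(A+B)|\leq CM$.
\item If $\epsilon\leq c\lambda D^2$, then also $T_\epsilon\geq cM$, and hence
$T_\epsilon=\Theta(A+B+M)$.
\end{itemize}
\end{theorem}

For the convex case, define
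\[
\alpha_0=0~,\qquad \alpha_t=1+\sqrt{1+\alpha_{t-1}^2}~,\qquad
\tau_T=\frac{1+\sqrt{1+2\alpha_{T-1}^2}}{2}~.
\]
Note that $2\tau_T^2/T^2\to1$. The number $\tau_T$ is the parameter $\theta_N$
of \citet{KF16} for $N=T-1$. They prove that after $T-1$ gradient queries, their
method has error at most $\mu_1D^2/(2\tau_T^2)$ on any convex function with
$\mu_1$-Lipschitz gradient and a minimizer within distance $D$.

\begin{theorem}\label{thm:convex}
Let $\lambda=0$, and let $\mathcal{E}_T=\inf\{\epsilon>0:T_\epsilon\leq T\}$ be
the optimal error of the $T$-th iterate. For a universal constant $C$, all
$T\geq1$ and all positive $\mu_1,\mu_2,D$,
\[
\left(\max\left\{0,~1-\frac{CT^{3/2}}{D}\cdot\frac{\mu_1}{\mu_2}\right\}\right)^2
\frac{\mu_1D^2}{2\tau_T^2}
~\leq~\mathcal{E}_T~\leq~\frac{\mu_1D^2}{2\tau_T^2}~.
\]
\end{theorem}

A few observations help to interpret these statements:
\begin{itemize}
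\item In \thmref{thm:strong}, $T_\epsilon=(1+o(1))(A+B)$ whenever
$Q/\kappa^{7/4}$ and $\lambda D^2/\epsilon$ tend to infinity, uniformly in
$\kappa$.
\item The theorem does not determine the constant in front of $M$. When $M$ is
the largest term, for example when $Q\leq\kappa^{7/4}$ and $\epsilon$ is
moderately small, we obtain $T_\epsilon$ only up to a constant factor.
\item The threshold in \thmref{thm:convex} is the correct one. For large $T$,
the ratio between $\mathcal{E}_T$ and the first-order guarantee tends to $1$ if
$\mu_2D/\mu_1\gg T^{3/2}$. It tends to $0$ if $\mu_2D/\mu_1\ll T^{3/2}$, by the
$\Ocal(\mu_2D^3/T^{7/2})$ upper bound.
\item We have $\tau_{T+1}/\tau_T=1+\Omega(1/T)$. So if $\mu_2D/\mu_1$ exceeds a
suitable multiple of $T^{5/2}$, all the Hessians together are worth at most one
extra gradient query.
\end{itemize}

\subsection{Higher Order Oracles}

Now fix $k\geq2$, and let the oracle return all derivatives up to order $k$. In
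the definition of admissibility, we replace the Lipschitz condition on the
Hessian by the condition that $\nabla^kf$ is $\mu_k$-Lipschitz in operator norm.
We also drop the restrictions on the parameters. The result involves four
lengths:
\[
\sigma=\left(\frac{\lambda}{\mu_k}\right)^{\frac{1}{k-1}},\qquad
R=\kappa^{3/4}\left(\frac{\mu_1-\lambda}{\mu_k}\right)^{\frac{1}{k-1}},\qquad
s=\min\{D,R,\sigma\}~,\qquad \delta=\sqrt{\frac{\epsilon}{\lambda}}~.
\]
Roughly, higher derivatives become useful at distance $R$ from the minimizer,
convergence of order $k$ starts at distance $s$, and $\delta$ is the target
distance.

\begin{theorem}\label{thm:high}
Let $0<\lambda<\mu_1$ and $\mu_k,D,\epsilon>0$, and define
\[
A_k=\frac{\ln_+\left(D/\max\{R,\delta\}\right)}{\ln(1/\rho)}~,\qquad
B_k=\log_k\frac{\ln\left(2\sigma/\min\{s,\delta\}\right)}{\ln(2\sigma/s)}~,
\]
\[
M_k=\min\left\{\sqrt{\kappa},~
1+\left(\frac{\mu_kD^{k-1}}{\lambda}\right)^{\frac{2}{3k+1}}\right\}.
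\]
Then the following hold, with $c,C>0$ depending only on $k$:
\begin{itemize}
\item $|T_\epsilon-(A_k+B_k)|\leq CM_k$.
\item If $\epsilon\leq c\lambda D^2$, then also $T_\epsilon\geq cM_k$.
\end{itemize}
\end{theorem}

\thmref{thm:convex} also holds for order $k$, with $\mu_1/\mu_2$ replaced by
$(\mu_1/\mu_k)^{1/(k-1)}$ and $C$ depending on $k$. We prove it in that form.

\section{Proof Ideas}

The hard functions of \citet{ASS19} modify the classical quadratic example. This
is an unpromising starting point for exact constants, since gradient methods
already achieve the rate $(\sqrt{\kappa}-1)/(\sqrt{\kappa}+1)<\rho$ on
quadratics. Instead, we prescribe the minimizer $\bxi$, take a Moreau envelope of
\[
\max_t\Big\{c_t-\gamma_tx_t-\lambda\sum_{i<t}\xi_ix_i\Big\},
\]
and add $\frac{\lambda}{2}\norm{\bx}^2$. The offsets $c_t$ must decrease fast
enough that each query exposes only one new coordinate. They must also be small
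enough that $\bxi$ is indeed the minimizer. For an infinite geometric sequence
$\xi_t$ and $\gamma_t=\gamma\xi_t$, the two requirements reduce to
\[
\left(\frac{\xi_{t+1}}{\xi_t}\right)^2\leq
\left(1-\frac{\lambda}{\gamma}\right)\left(1-\frac{\gamma}{\mu_1}\right).
\]
At $\gamma=\sqrt{\lambda\mu_1}$ the right-hand side equals $\rho^2$. This
recovers the first-order rate with no slack, so everything we add must leave
$\lambda$ and $\mu_1$ essentially unchanged. There are two additions.

The first is a Lipschitz Hessian. We convolve with a product kernel, supported
on a cube of half-width $r$ of order $\mu_1/\mu_2$. This preserves the curvature
bounds, but both requirements must now hold with a margin. We show that the
margin can be paid for by subtracting a constant in the recursion:
$\xi_{t+1}=\rho\xi_t-12r$. The subtraction matters only in the last
$\Ocal(\sqrt{\kappa})$ coordinates, which have size $\Ocal(r\sqrt{\kappa})$.
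Their norm is of order $r\kappa^{3/4}$, which explains the length $R$.

The second is the doubly logarithmic term. Separate lower bounds of $A$ and $B$
would give only $\max\{A,B\}$, so both must occur one after the other in a
single function. We attach a second chain of coordinates, which decay doubly
exponentially. The attachment needs spare curvature, and reserving a fixed
fraction of $\mu_1$ everywhere would change $\rho$. We therefore take the Moreau
envelope in a weighted norm, which reserves curvature only in the coordinate
shared by the two chains.

\section{Proof of \thmref{thm:strong} and \thmref{thm:high}}

We prove the lower bounds here, and the upper bound in
Appendix~\ref{app:upper}. From now on $k\geq2$ is fixed, and $C$ denotes a
constant which depends only on $k$ and may change from line to line. We write
\[
L=\mu_1-\lambda~,\qquad r_0=(L/\mu_k)^{1/(k-1)}~.
\]
We call $h:\reals^N\to\reals$ a \emph{chain} if it is convex and infinitely
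differentiable, its derivatives of orders $1,\ldots,k+1$ are bounded, and there
is $\iota>0$ such that for every $t\in\{1,\ldots,N\}$,
\begin{equation}\label{eq:chain}
|x_t|,\ldots,|x_N|<\iota\quad\Longrightarrow\quad
h(\bx)=h(x_1,\ldots,x_t,0,\ldots,0)~.
\end{equation}

Subsection~\ref{sub:max} constructs a general family of chains, and
Subsection~\ref{sub:min} uses it to build a function $F$ with a prescribed
minimizer. Subsection~\ref{sub:oracle} turns chains into lower bounds, and
Subsection~\ref{sub:params} fixes the parameters. Subsections~\ref{sub:max}
and~\ref{sub:oracle} allow $\lambda=0$, as we will reuse them for
\thmref{thm:convex}.

\subsection{A Smoothed Maximum of Affine Functions}\label{sub:max}

\begin{proposition}\label{prop:max}
There is a constant $C_0\geq1$, depending only on $k$, with the following
property. Let $r\geq C_0r_0$, let $\bxi\in\reals^n$ have non-negative entries,
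and let $\gamma_t=\lambda\xi_t+\beta_t$, where $\beta_t\geq0$ and $\beta_n=0$.
Suppose that $c_1,\ldots,c_n$ satisfy $c_n=0$ and, for all $t<n$,
\begin{align}
c_t-c_{t+1}&~\geq~\frac{\beta_t\gamma_t}{L}+2r(\beta_t+\gamma_{t+1})~,
\label{eq:hide}\\
c_t+2r\Big(\beta_t+\lambda\sum_{i>t}\xi_i\Big)+\frac{\lambda^2\xi_n^2}{L}
&~\leq~\frac{\mu_1}{L}\Big(\beta_t\xi_t-\lambda\sum_{i>t}\xi_i^2\Big)~.
\label{eq:flat}
\end{align}
Then there is a chain $h$ on $\reals^n$ such that:
\begin{enumerate}
\item $\nabla^2h\preceq\Lambda:=\mathrm{diag}(L,\ldots,L,L/2)$ and
$\norm{\nabla^{k+1}h}\leq\mu_k/2$ everywhere.
\item $\nabla h(\bx)=-\lambda\bxi$ whenever $\norm{\bx-\bxi}_\infty\leq r$.
\item If $\lambda=0$, $t<n$ and $x_t=0$, then
$h(\bx)-h(\bxi)\geq c_t-\gamma_t^2/(2L)$.
\end{enumerate}
\end{proposition}

To define $h$, let $\bp_t=\lambda\sum_{i<t}\xi_i\be_i+\gamma_t\be_t$, so that
$\bp_n=\lambda\bxi$. Let $\ell_t(\by)=c_t-\inner{\bp_t,\by}$ and
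\begin{equation}\label{eq:env}
g_t(\bx)=\min_{\by}\left\{\max_{i\leq t}\ell_i(\by)
+\frac12(\by-\bx)^\top\Lambda(\by-\bx)\right\}.
\end{equation}
Since $\Lambda$ is diagonal, $g_t$ depends only on $x_1,\ldots,x_t$. Next, fix an
even $C^\infty$ function $\varphi$ supported on $[-1,1]$ with $\int\varphi^2=1$.
Put $r'=r/(k-1)$ and
\[
K(\bz)=\prod_{i=1}^n\frac{\varphi(z_i/r')^2}{r'}~,\qquad
h=g_n*\underbrace{K*\cdots*K}_{k-1\text{ times}}~.
\]
Thus $h(\bx)=\mathbb{E}\,g_n(\bx+\bz)$ for a random vector $\bz$ with mean zero
and $\norm{\bz}_\infty\leq r$. The next three lemmas prove the proposition.

\begin{lemma}
The function $h$ is convex and infinitely differentiable, and each of its
derivatives of positive order is bounded. If $C_0$ is large enough, item 1 holds.
\end{lemma}
\begin{proof}
As a Moreau envelope of a convex Lipschitz function, $g_n$ is convex and
Lipschitz. The first sentence follows, because $K$ is a smooth density with
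compact support. The function $\frac12\bx^\top\Lambda\bx-g_n(\bx)$ is a supremum
of affine functions, hence convex. So $\nabla g_n$ is Lipschitz, and
$0\preceq\nabla^2g_n\preceq\Lambda$ almost everywhere. Averaging gives
$\nabla^2h\preceq\Lambda$.

Let $\bu$ be a unit vector. The derivative $\partial_{\bu}K$ vanishes where
$K=0$, and elsewhere
\[
\frac{\partial_{\bu}K(\bz)}{K(\bz)}
=\frac{2}{r'}\sum_{i=1}^nu_i\,\frac{\varphi'(z_i/r')}{\varphi(z_i/r')}~.
\]
Under the density $K$, the ratios in the sum are independent, have mean zero,
and have variance at most $\norm{\varphi'}_{L^2}^2$. By Cauchy--Schwarz,
$\int|\partial_{\bu}K|\leq2\norm{\varphi'}_{L^2}/r'$. For unit vectors
$\bu_1,\ldots,\bu_{k+1}$, it follows that
\[
|\partial_{\bu_1}\cdots\partial_{\bu_{k+1}}h|
=\left|(\partial_{\bu_k}\partial_{\bu_{k+1}}g_n)*\partial_{\bu_1}K*\cdots*
\partial_{\bu_{k-1}}K\right|
\leq\frac{CL}{r^{k-1}}\leq\frac{C\mu_k}{C_0^{k-1}}~.
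\]
This is at most $\mu_k/2$ for a suitable $C_0$.
\end{proof}

\begin{lemma}
The function $h$ satisfies \eqref{eq:chain} with $\iota=r$.
\end{lemma}
\begin{proof}
There is nothing to prove for $t=n$. Fix $t<n$, and suppose that $|x_i|\leq2r$
for all $i\geq t$. We claim that $g_n(\bx)=g_t(\bx)$.

The minimizer in \eqref{eq:env} has the form $\by=\bx+\Lambda^{-1}\bp$, where
$\bp$ is a convex combination of $\bp_1,\ldots,\bp_t$. Hence
$y_t\leq2r+\gamma_t/L$, and $|y_i|\leq2r$ for $i>t$. For $t\leq i<n$,
\eqref{eq:hide} now gives
\begin{align*}
\ell_{i+1}(\by)-\ell_i(\by)&=c_{i+1}-c_i+\beta_iy_i-\gamma_{i+1}y_{i+1}\\
&\leq c_{i+1}-c_i+\beta_i\left(2r+\frac{\gamma_i}{L}\right)+2r\gamma_{i+1}
~\leq~0~.
\end{align*}
So the pieces after the $t$-th do not raise the maximum at $\by$, and
$g_n(\bx)\leq g_t(\bx)$. The reverse inequality always holds, which proves the
claim.

Consequently, on the set where $|x_i|<r$ for all $i\geq t$, we have
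$h(\bx)=\mathbb{E}\,g_t(\bx+\bz)$. This depends only on $x_1,\ldots,x_t$.
\end{proof}

\begin{lemma}
Items 2 and 3 hold.
\end{lemma}
\begin{proof}
Suppose that $\norm{\bx-\bxi}_\infty\leq2r$, and let
$\by=\bx+\Lambda^{-1}\bp_n$. This point minimizes
$\ell_n(\by)+\frac12(\by-\bx)^\top\Lambda(\by-\bx)$. It differs from
$\frac{\mu_1}{L}\bxi+\frac{\lambda\xi_n}{L}\be_n$ by at most $2r$ in each
coordinate. So for $t<n$, \eqref{eq:flat} gives
\[
\ell_t(\by)-\ell_n(\by)=c_t-\beta_ty_t+\lambda\sum_{i>t}\xi_iy_i\leq0~.
\]
Hence $\by$ is also the minimizer defining $g_n(\bx)$, and
$g_n(\bx)=\ell_n(\bx)-\frac12\bp_n^\top\Lambda^{-1}\bp_n$. It follows that $h$
equals this affine function when $\norm{\bx-\bxi}_\infty\leq r$, which proves
item 2.

If $\lambda=0$, the same formula gives $h(\bxi)=0$. Keeping only the piece
$\ell_t$ in the definition of $g_n$ shows that
$g_n(\bx)\geq c_t-\gamma_tx_t-\gamma_t^2/(2L)$ for all $\bx$. Averaging
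preserves this affine lower bound, and item 3 follows.
\end{proof}

\subsection{Minimizer of $F$}\label{sub:min}

In this subsection $\lambda>0$. For a constant $b\in(0,1/2]$, define
\[
a_0=\frac{s}{4}~,\qquad a_{j+1}=b\,\sigma\left(\frac{a_j}{\sigma}\right)^k.
\]
We have $s\leq2r_0$, because $R\leq2r_0$ when $\kappa\leq2$, and
$\sigma\leq r_0$ when $\kappa\geq2$. Thus $a_0\leq\min\{\sigma,r_0\}$, and by
induction
\begin{equation}\label{eq:a}
\frac{a_{j+1}}{a_j}\leq b\min\left\{1,\frac{L}{\lambda}\right\},\qquad
\sum_{j\geq0}a_j\leq\frac{s}{2}\leq r_0~.
\end{equation}

\begin{proposition}\label{prop:min}
For a suitable $b$, depending only on $k$, the following holds. For all integers
$n\geq1$, $m\geq0$ and all $r\geq C_0r_0$, there is a chain $H$ on
$\reals^{n+m}$ with $\nabla^2H\preceq LI$ and $\norm{\nabla^{k+1}H}\leq\mu_k$,
such that $F(\bx)=H(\bx)+\frac{\lambda}{2}\norm{\bx}^2$ is minimized at a point
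\[
\bx^*=(\xi_1,\ldots,\xi_{n-1},a_0,\ldots,a_m)
\]
with $\xi_t\geq12r(n-t)$ and
$\norm{(\xi_1,\ldots,\xi_{n-1})}\leq13r\kappa^{3/4}\rho^{1-n}$.
\end{proposition}

Write $\theta=1/\sqrt{\kappa}$, so that $\rho=1-\theta$, $\lambda=\mu_1\theta^2$
and $L=\mu_1\rho(1+\theta)$. Define
\begin{equation}\label{eq:xi}
\xi_n=\sum_{j=0}^ma_j~,\qquad \rho\,\xi_t=\xi_{t+1}+12r\quad(t<n)~.
\end{equation}
Then $\xi_t$ is decreasing in $t$, $\xi_t\geq12r(n-t)$, and $\xi_n\leq r$ by
\eqref{eq:a}. Solving the recursion,
\[
\xi_t+\frac{12r}{\theta}=\rho^{t-n}\left(\xi_n+\frac{12r}{\theta}\right)
\leq13r\sqrt{\kappa}\,\rho^{t-n}~.
\]
Since $1-\rho^2\geq\theta$, summing the squares gives the norm bound in the
proposition.

For $t<n$ we choose $\gamma_t=\mu_1\theta\xi_t$, so that
$\beta_t=\mu_1\theta\rho\,\xi_t$. We set $\gamma_n=\lambda\xi_n$ and $c_n=0$,
and define the other $c_t$ by equality in \eqref{eq:hide}. The next lemma is the
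step in which the exact rate $\rho$ is obtained.

\begin{lemma}\label{lem:exact}
These parameters satisfy \eqref{eq:flat}.
\end{lemma}
\begin{proof}
For $t\leq n$, let
$U_t=\frac{\mu_1}{L}\left(\mu_1\theta\rho\,\xi_t^2
-\lambda\sum_{i>t}\xi_i^2\right)$.
Then $U_n\geq0$, and for $t<n$, $U_t$ is the right-hand side of \eqref{eq:flat}.
Using $\rho+\theta=1$, we get for $t<n$ that
\[
U_t-U_{t+1}=\frac{\mu_1^2\theta}{L}\left(\rho\,\xi_t^2-\xi_{t+1}^2\right),
\qquad
\frac{\beta_t\gamma_t}{L}=\frac{\mu_1^2\theta}{L}\cdot\theta\rho\,\xi_t^2~.
\]
Subtracting and applying \eqref{eq:xi},
\[
U_t-U_{t+1}-\frac{\beta_t\gamma_t}{L}
=\frac{\mu_1^2\theta}{L}\left(\rho^2\xi_t^2-\xi_{t+1}^2\right)
=\frac{12r\gamma_t}{1+\theta}+\frac{12r\mu_1^2\theta\,\xi_{t+1}}{L}
\geq6r\gamma_t+\frac{\lambda^2\xi_n^2}{L}~.
\]
The last step uses $\min\{r,\xi_{t+1}\}\geq\xi_n$ and
$\mu_1^2\theta\geq\lambda^2$. Summing these inequalities yields
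\[
U_t\geq\sum_{i=t}^{n-1}\left(\frac{\beta_i\gamma_i}{L}+6r\gamma_i\right)
+\frac{\lambda^2\xi_n^2}{L}~.
\]
On the other hand, $\beta_i\leq\gamma_i$, and both $\gamma_i$ and $\xi_i$ are
decreasing. Therefore
\[
c_t\leq\sum_{i=t}^{n-1}\left(\frac{\beta_i\gamma_i}{L}+4r\gamma_i\right),\qquad
\beta_t+\lambda\sum_{i>t}\xi_i\leq\beta_t+\lambda\sum_{i=t}^{n-1}\xi_i
\leq\sum_{i=t}^{n-1}\gamma_i~.
\]
The last two displays give \eqref{eq:flat}.
\end{proof}

\begin{proof}[Proof of \propref{prop:min}]
By \lemref{lem:exact}, \propref{prop:max} provides a chain $h$ on $\reals^n$.
Fix a convex $C^\infty$ function $\phi$ with $\phi=0$ on $(-\infty,1/4]$ and
$\phi'=1$ on $[1/2,\infty)$. Let $\nu_j=\lambda\sum_{i=j+1}^ma_i$, so that
$\nu_m=0$ and $\nu_j\leq2\lambda a_{j+1}$. Define
\[
H(\bx)=h(x_1,\ldots,x_n)+\psi(\bx)~,\qquad
\psi(\bx)=\sum_{j=0}^{m-1}\nu_ja_j\,
\phi\left(\frac{x_{n+j}-x_{n+j+1}}{a_j}\right).
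\]

We first check that $H$ is a chain. It is convex and smooth, with bounded
derivatives of positive order. Take $\iota=\min\{r,a_m/8\}$, and suppose that
$|x_i|<\iota$ for all $i\geq t$. The terms of $\psi$ with $n+j\geq t$ vanish,
both at $\bx$ and at its truncation. The other terms involve only
$x_1,\ldots,x_t$. Since $h$ satisfies \eqref{eq:chain}, so does $H$.

Next we bound the derivatives. For a unit vector $\bu$ we have
$|u_i-u_{i+1}|\leq\sqrt{2}$ and $\sum_i(u_i-u_{i+1})^2\leq4$. By Cauchy--Schwarz
and \eqref{eq:a},
\[
\norm{\nabla^2\psi}\leq C\lambda\max_j\frac{a_{j+1}}{a_j}\leq CbL~,\qquad
\norm{\nabla^{k+1}\psi}\leq C\lambda\max_j\frac{a_{j+1}}{a_j^k}=Cb\mu_k~,
\]
where $C$ does not depend on $b$. Choose $b$ so that $Cb\leq1/2$. Then
$\norm{\nabla^{k+1}H}\leq\mu_k$. Moreover, $\psi$ involves only
$x_n,\ldots,x_{n+m}$, and the last diagonal entry of $\Lambda$ is $L/2$. Hence
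$\nabla^2H\preceq LI$.

Finally, we compute $\nabla F(\bx^*)$. Since $|a_0-\xi_n|\leq r$, the gradient
of $h$ there is $-\lambda\bxi$. Since $a_{j+1}\leq a_j/2$, every argument of
$\phi$ is at least $1/2$. So the partial derivatives of $F$ are
\[
-\lambda\xi_t+\lambda\xi_t\quad(t<n)~,\qquad
-\lambda\xi_n+\nu_0+\lambda a_0~,\qquad
\nu_j-\nu_{j-1}+\lambda a_j\quad(1\leq j\leq m)~,
\]
and all of them are zero.
\end{proof}

\subsection{Oracle Complexity Lower Bound}\label{sub:oracle}

\begin{proposition}\label{prop:oracle}
Let $H$ be a chain on $\reals^N$ with $\nabla^2H\preceq LI$ and
$\norm{\nabla^{k+1}H}\leq\mu_k$. Suppose that
$F=H+\frac{\lambda}{2}\norm{\cdot}^2$ has a minimizer $\bx^*$ with
$\norm{\bx^*}\leq D$, and that for some $1\leq T\leq N$,
\[
\Delta:=\inf\{F(\bx)-F(\bx^*):x_T=\cdots=x_N=0\}>\epsilon~.
\]
Then $T_\epsilon>T$.
\end{proposition}

We will rotate $F$ at random. A query of very large norm could have large inner
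products with the hidden directions, so we also cut $H$ off outside a large
ball. Fix a $C^\infty$ function $\chi:\reals\to[0,1]$ which equals $1$ on
$(-\infty,1]$ and $0$ on $[2,\infty)$. For $\eta\in(0,1)$, $W>D$, and a
$d\times N$ matrix $V$ with orthonormal columns $\bv_1,\ldots,\bv_N$, let
\[
f(\bw)=(1-\eta)\left(\chi\left(\frac{\norm{\bw}^2}{W^2}\right)H(V^\top\bw)
+\frac{\lambda'}{2}\norm{\bw}^2\right),\qquad
\lambda'=\frac{\lambda+\eta L/2}{1-\eta}~.
\]

\begin{lemma}\label{lem:cut}
We can choose $\eta$, $W$ and the number $\iota$ in \eqref{eq:chain},
independently of $d$ and $V$, so that $f$ is admissible and has the following
property. If $\norm{\bw}>W$, or if $|\inner{\bv_i,\bw}|<\iota$ for all
$i\geq T$, then $f(\bw)-\min f>\epsilon$.
\end{lemma}
\begin{proof}
Let $G$ be a Lipschitz constant of $H$. Decreasing $\iota$ preserves
\eqref{eq:chain}, so we may fix $\eta$ and $\iota$ small enough that
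\begin{equation}\label{eq:slack}
(1-\eta)\left(\Delta-G\sqrt{N}\iota-\frac{\lambda'-\lambda}{2}D^2\right)
>\epsilon~.
\end{equation}
Now let $W\to\infty$. The $j$-th derivative of the cutoff has operator norm
$\Ocal(W^{-j})$. On the support of the cutoff $|H|=\Ocal(W)$, and the
derivatives of $H$ are bounded. So in the product rule for derivatives of orders
$2$ and $k+1$, the terms which differentiate the cutoff contribute $\Ocal(1/W)$,
uniformly in $\bw,d,V$. Without these terms, the Hessian of $f$ lies between
$(\lambda+\eta L/2)I$ and $(\mu_1-\eta L/2)I$, and its derivative of order $k+1$
has norm at most $(1-\eta)\mu_k$. For large $W$ we conclude that
\[
(\lambda+\eta L/4)I\preceq\nabla^2f\preceq\mu_1I~,\qquad
\norm{\nabla^{k+1}f}\leq\mu_k~.
\]

Let $\bx'$ minimize $F+\frac{\lambda'-\lambda}{2}\norm{\cdot}^2$. Comparing with
$\bx^*$ shows that $\norm{\bx'}\leq\norm{\bx^*}\leq D<W$. The point $V\bx'$ is
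stationary for $f$, so it is the minimizer, and $f$ is admissible. Moreover,
\[
\min f\leq(1-\eta)\left(F(\bx^*)+\frac{\lambda'-\lambda}{2}D^2\right).
\]

If $\norm{\bw}>W$, strong convexity gives $f(\bw)-\min f\geq\eta L(W-D)^2/8$,
which exceeds $\epsilon$ for large $W$. Suppose instead that $\norm{\bw}\leq W$
and $|\inner{\bv_i,\bw}|<\iota$ for all $i\geq T$. Setting these coordinates of
$V^\top\bw$ to zero raises $F$ by at most $G\sqrt{N}\iota$. Hence
\[
f(\bw)\geq(1-\eta)F(V^\top\bw)
\geq(1-\eta)\left(F(\bx^*)+\Delta-G\sqrt{N}\iota\right),
\]
and \eqref{eq:slack} finishes the proof.
\end{proof}

\begin{proof}[Proof of \propref{prop:oracle}]
Take any algorithm in dimension $d$, and draw $V$ uniformly and independently of
its seed. Define $f_t$ in the same way as $f$, with $H(\bx)$ replaced by
$H(x_1,\ldots,x_t,0,\ldots,0)$. Consider a simulated run in which the $t$-th
query is answered using $f_t$. In this run, $\bw_t$ is determined by the seed
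and $\bv_1,\ldots,\bv_{t-1}$. Given these, each $\bv_i$ with $i\geq t$ is a
uniform unit vector in a subspace of dimension more than $d-N$. So the
conditional mean of $\inner{\bv_i,\bw_t}^2$ is at most $\norm{\bw_t}^2/(d-N)$.

By Markov's inequality and a union bound, the following event has probability at
least $1-4N^2W^2/(\iota^2(d-N))$: for every $t\leq T$,
\[
\norm{\bw_t}>2W\qquad\text{or}\qquad
|\inner{\bv_i,\bw_t}|<\iota~\text{ for all }i\geq t~.
\]
Choose $d$ so that this probability exceeds $1/2$. On this event, $f$ and $f_t$
agree in a neighborhood of $\bw_t$ for every $t\leq T$. In the first case this
is due to the cutoff, and in the second to \eqref{eq:chain}. By induction on
$t$, the simulated run coincides with the actual run on $f$, and
\lemref{lem:cut} gives $f(\bw_T)-\min f>\epsilon$.

Hence for some fixed $V$ the algorithm fails at index $T$ with probability more
than $1/2$. An algorithm may repeat a point, so no smaller index suffices either.
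\end{proof}

\subsection{Setting the $r,n,m$ Parameters}\label{sub:params}

Let $\bar{R}=\max\{R,\delta\}$, and apply \propref{prop:min} with
\[
r=\frac{C_0\bar{R}}{\kappa^{3/4}}\geq C_0r_0~,\qquad
n=1+\left\lfloor\frac{\ln_+\left(D/(26C_0\bar{R})\right)}{\ln(1/\rho)}
\right\rfloor.
\]
Since $\ln(1/\rho)\geq1/\sqrt{\kappa}$, we have $n\geq A_k-C\sqrt{\kappa}$. The
vector $(\xi_1,\ldots,\xi_{n-1})$ is empty if $n=1$, and otherwise has norm at
most $13C_0\bar{R}\rho^{1-n}\leq D/2$. By \eqref{eq:a}, the rest of $\bx^*$ has
norm at most $s/2\leq D/2$. So $\norm{\bx^*}\leq D$ for every $m$. By strong
convexity, the quantity in \propref{prop:oracle} satisfies
\[
\Delta\geq\frac{\lambda}{2}\sum_{t\geq T}(x_t^*)^2~.
\]
We choose $m$ and $T$ according to the size of $\delta$.

\paragraph{Case 1: $2\delta\leq a_0$.}
Let $m$ be the largest index with $a_m\geq2\delta$, and let $T=n+m$. Then
$\Delta\geq2\epsilon$, so $T_\epsilon>n+m$. Solving the recursion for $a_j$ gives
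\[
\ln\frac{\sigma}{a_j}=k^j\ln\frac{4\sigma}{s}+\frac{k^j-1}{k-1}\ln\frac1b
\leq Ck^j\ln\frac{2\sigma}{s}~.
\]
As $a_{m+1}<2\delta$, we obtain $\ln(2\sigma/\delta)\leq Ck^m\ln(2\sigma/s)$.
Since $\delta<s$, this means that $m\geq B_k-C$.

\paragraph{Case 2: $2\delta>a_0$.}
Here $\delta>s/8$, so $B_k\leq\log_k4\leq2$. Take $m=0$ and
$J=\lceil\sqrt{\kappa}\rceil$. If $n>J$, then for $T=n-J$,
\[
\Delta\geq\frac{\lambda}{2}\sum_{i=1}^J(12ri)^2\geq24\lambda r^2\kappa^{3/2}
\geq24\lambda\bar{R}^2>\epsilon~.
\]
So $T_\epsilon>n-J$, and this is trivially true when $n\leq J$.

\medskip
Recalling that $T_\epsilon\geq1$, in both cases we obtain a constant $C_1>0$,
depending only on $k$, such that
\begin{equation}\label{eq:lower}
T_\epsilon\geq A_k+B_k-C_1\sqrt{\kappa}\qquad\text{and}\qquad
T_\epsilon\geq B_k-C_1~.
\end{equation}

\subsection{Wrapping Up}

Let $p=2(k-1)/(3k+1)<1$, so that $M_k=\min\{\sqrt{\kappa},1+(D/\sigma)^p\}$.
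Since $(R/\sigma)^{k-1}=\kappa^{3(k-1)/4}(\kappa-1)$, we have
$\sqrt{\kappa-1}\leq(R/\sigma)^p\leq\sqrt{\kappa}$. Therefore
\begin{equation}\label{eq:M}
\left(\frac{\min\{D,R\}}{\sigma}\right)^p\leq M_k~,\qquad\text{and}\qquad
M_k=\sqrt{\kappa}~\text{ if }D>R~.
\end{equation}
If $D>R$, we use the first inequality of \eqref{eq:lower}. Otherwise $A_k=0$,
and we use the second. Either way $T_\epsilon\geq A_k+B_k-C_1M_k$. Together with
Appendix~\ref{app:upper}, this proves the first part of \thmref{thm:high}.

For the second part, let $Z=\exp(2C_1+2)$, assume that
$\epsilon\leq\lambda D^2/Z^2$, and put $\kappa'=(M_k/(2Z))^2\leq\kappa$. If
$\kappa'<2$, then $M_k$ is bounded by a constant and $T_\epsilon\geq1$ suffices.
Otherwise, consider the smaller class in which $\mu_1$ is replaced by
$\kappa'\lambda$, and mark its quantities by primes. As $M_k\geq2$, we have
$M_k\leq2(D/\sigma)^p$, and so
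\[
(R'/\sigma)^p\leq\sqrt{\kappa'}\leq(D/\sigma)^p/Z~.
\]
Hence $\max\{R',\delta\}\leq D/Z$. Also $\ln(1/\rho')\leq2/\sqrt{\kappa'}$,
because $\kappa'\geq2$. It follows that $A_k'\geq(C_1+1)\sqrt{\kappa'}$. Since
$B_k'\geq0$, \eqref{eq:lower} for the smaller class gives
$T_\epsilon\geq\sqrt{\kappa'}=M_k/(2Z)$.

It remains to deduce \thmref{thm:strong}. For $k=2$, $\kappa\geq2$ and $Q\geq1$,
we have $D/\sigma=Q$, $s=\sigma$ and
$\kappa^{7/4}/2\leq R/\sigma\leq\kappa^{7/4}$. If $D\leq R$ then $A_2=A=0$, and
otherwise $|A_2-A|\leq\sqrt{\kappa}=M_2$. With $x=\sigma/\delta$, the
inequalities $2\max\{1,x\}\leq2+x^2\leq(2\max\{1,x\})^2$ give $|B_2-B|\leq1$.
Finally, $M\leq M_2\leq2M$. So \thmref{thm:strong} follows from
\thmref{thm:high}.

\section{Proof of \thmref{thm:convex}}

The upper bound is the guarantee of \citet{KF16} quoted before the theorem. (For
$T=1$ it is the bound $\mu_1D^2/2$ on the error at the origin.) For the lower
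bound, we apply \propref{prop:max} with $\lambda=0$, $L=\mu_1$, $n=T+1$ and
$r=C_0r_0$. We may assume that $D':=D-10rT^{3/2}$ is positive, since otherwise
the claimed bound, with $C=10C_0$, is zero.

\subsection{Setting the $\gamma_t$ Parameters}

We first reproduce the constant of \citet{Dro17} in our notation. Let
$\vartheta_t=\alpha_t$ for $1\leq t<T$, and $\vartheta_T=\tau_T$. For a scale
$u_1>0$, define
\[
u_{t+1}=u_t\left(1-\frac{1}{\vartheta_t}\right)\quad(t<T)~,\qquad
\gamma_t=\sqrt{\frac{\mu_1u_t}{\vartheta_t}}~,\quad
\zeta_t=\frac{u_t}{\gamma_t}\quad(t\leq T)~.
\]
Choose $u_1$ so that $\bzeta=(\zeta_1,\ldots,\zeta_T)$ has norm $D'$.

\begin{lemma}\label{lem:ogm}
We have $\gamma_i\leq2\gamma_t$ for $t\leq i\leq T$, and
\[
u_T-\frac{\gamma_T^2}{2\mu_1}=\frac{\mu_1D'^2}{2\tau_T^2}~.
\]
\end{lemma}
\begin{proof}
The first claim holds because $u_t$ decreases, $\alpha_t$ increases, and
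$\tau_T\geq\alpha_{T-1}/\sqrt{2}$. For the second, note that
$\mu_1\zeta_t^2=u_t\vartheta_t$. We show by induction that
$\sum_{i<t}u_i\vartheta_i=u_t\alpha_{t-1}^2$ for $t\leq T$. Both sides vanish
for $t=1$. For $t<T$, the identity $\alpha_{t-1}^2=\alpha_t^2-2\alpha_t$ gives
\[
u_t\alpha_{t-1}^2+u_t\alpha_t=u_t\alpha_t(\alpha_t-1)=u_{t+1}\alpha_t^2~,
\]
which is the induction step. Since $\alpha_{T-1}^2=2\tau_T^2-2\tau_T$, we
conclude that
\[
\mu_1D'^2=u_T(\alpha_{T-1}^2+\tau_T)
=2\tau_T^2u_T\left(1-\frac{1}{2\tau_T}\right)
=2\tau_T^2\left(u_T-\frac{\gamma_T^2}{2\mu_1}\right).\qedhere
\]
\end{proof}

\subsection{Wrapping Up}

We now add the margin needed for smoothing. Set $\gamma_n=\xi_n=c_n=0$, and for
$t\leq T$ let
\[
c_t=u_t+2r\sum_{i=t}^T(\gamma_i+\gamma_{i+1})~,\qquad \xi_t=\zeta_t+10rT~.
\]
Here $\beta_t=\gamma_t$. \eqref{eq:hide} holds because
$u_t-u_{t+1}=\gamma_t^2/\mu_1$ for $t<T$, and $u_T\geq\gamma_T^2/\mu_1$.
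\eqref{eq:flat} holds because, by \lemref{lem:ogm},
\[
c_t+2r\gamma_t\leq u_t+8rT\gamma_t+2r\gamma_t\leq\gamma_t\xi_t~.
\]
So \propref{prop:max} yields a chain $h$ which is minimized at $\bxi$, and
$\norm{\bxi}\leq D'+10rT^{3/2}=D$. Whenever $x_T=0$, item 3 of that proposition
and \lemref{lem:ogm} give
\[
h(\bx)-h(\bxi)\geq c_T-\frac{\gamma_T^2}{2\mu_1}
\geq\frac{\mu_1D'^2}{2\tau_T^2}~.
\]
By \propref{prop:oracle}, $T_\epsilon>T$ for every $\epsilon$ below this value.
Since $D'=D-10C_0T^{3/2}(\mu_1/\mu_k)^{1/(k-1)}$, the theorem follows, for every
order $k$.

\appendix

\section{A Matching Upper Bound for Strongly Convex Functions}\label{app:upper}

We describe a deterministic algorithm which starts at the origin and reaches
error $\epsilon$ within $A_k+B_k+CM_k$ iterations. Besides the guarantee of
\citet{KF16}, it relies on two published results.
\begin{itemize}
\item \citet[Theorem 3]{TD23}. Let $f$ be $\lambda$-strongly convex with
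$\mu_1$-Lipschitz gradient, and let $q=1/\kappa$. Starting within distance $D$
of $\bw^*$, their method uses $t$ gradient queries to find a point within
distance $D/\sqrt{1+qS_t}$ of $\bw^*$, where $S_0=0$ and
\[
S_{t+1}=\frac{(1+q)S_t+2\left(1+\sqrt{(1+S_t)(1+qS_t)}\right)}{(1-q)^2}~.
\]
\item \citet{KG22}. Let $f$ be convex with $\mu_k$-Lipschitz $k$-th derivative.
Starting within distance $E$ of a minimizer, their deterministic method reaches
error $\epsilon'$ using at most
$C\left(1+(\mu_kE^{k+1}/\epsilon')^{2/(3k+1)}\right)$ queries of order $k$.
\end{itemize}

\paragraph{Phase 1: gradient steps.}
We skip this phase if $A_k=0$. Otherwise $D>R$, so $M_k=\sqrt{\kappa}$ by
\eqref{eq:M}. The recursion above implies both
$\sqrt{S_{t+1}}\geq1+\sqrt{S_t}$ and $S_{t+1}\geq S_t/\rho^2$. Thus
$qS_t\geq\rho^{-2A_k}$ for $t=\lceil\sqrt{\kappa}\rceil+\lceil A_k\rceil$. After
these $t\leq A_k+CM_k$ queries, the distance to $\bw^*$ is at most
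\[
\rho^{A_k}D=\min\{D,\max\{R,\delta\}\}~.
\]
The same distance bound holds when the phase is skipped.

If $D>R$ and $\delta\geq R$, the distance is now at most $\delta$. We then
finish with the method of \citet{KF16}, which needs
$\Ocal(\sqrt{\mu_1\delta^2/\epsilon})=\Ocal(\sqrt{\kappa})=\Ocal(M_k)$ queries.
In all other cases the distance is at most $\min\{D,R\}$, and we continue.

\paragraph{Phase 2: restarts.}
Given a distance bound $E$, we run the method of \citet{KG22} with
$\epsilon'=\lambda E^2/8$. By strong convexity this halves the bound, at a cost
of $C(1+(E/\sigma)^p)$ queries, where $p=2(k-1)/(3k+1)$ as before. We start from
$E=\min\{D,R\}$ and repeat until $E\leq s/2$. The costs of the runs with
$E>\sigma$ are bounded by a geometric series, whose sum is at most $CM_k$ by
\eqref{eq:M}. A run with $E\leq\sigma$ has $E\leq s$. So there is at most one
such run, and it costs at most $C$.

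\paragraph{Phase 3: local steps.}
Suppose that $\norm{\bw-\bw^*}\leq E$. One query at $\bw$ gives the Taylor
polynomial $P$ of degree $k$. On the ball of radius $E$ around $\bw$, we have
$\norm{\nabla f-\nabla P}\leq\mu_kE^k/k!$. Let $\bw^+$ minimize
$\norm{\nabla P}$ over this ball. Since the ball contains $\bw^*$,
\[
\norm{\nabla f(\bw^+)}\leq\norm{\nabla P(\bw^*)}+\frac{\mu_kE^k}{k!}
\leq\frac{2\mu_kE^k}{k!}\leq\lambda E^+,\qquad\text{where }
E^+=\sigma\left(\frac{E}{\sigma}\right)^k.
\]
Strong convexity gives $\norm{\bw^+-\bw^*}\leq E^+$ and
$f(\bw^+)-f(\bw^*)\leq\lambda(E^+)^2/2$. Starting from $E=s/2$, the bound after
$j$ steps is $\sigma(s/(2\sigma))^{k^j}$. For $j=1+\lfloor B_k\rfloor$ this is
at most $\delta$, so the error is at most $\epsilon$.

Adding up the three phases, and counting one more index for the final point,
gives $T_\epsilon\leq A_k+B_k+CM_k$.

\end{document}
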